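# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR SPLINE ESTIMATORS OF THE LINEAR COEFFICIENTS IN ADDITIVE PARTIAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Liu, Wang and Liang (2011) showed that the polynomial spline estimator of the linear coefficients in an additive partial linear model is asymptotically normal. They assume that the nonparametric part and the conditional mean of the linear covariates are additive with smoothness $p$, and that the number of knots lies between $n^{1/(2p)}$ and $n^{1/3}$. Under their conditions, we derive the theorem from one scalar fact: the residual sum of squares of an additive spline fit is within $o_P(n^{1/2})$ of the sum of squared errors. The proof uses no spline basis, empirical process bound, or decomposition of the estimator. Their oracle property for penalized estimators also follows, provided the curvature condition on the penalty holds locally uniformly. This proviso is automatic for SCAD with tuning parameters tending to zero, and it cannot be omitted in general.

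*Key words and phrases:* Oracle property, profile least squares, regression spline, residual sum of squares, SCAD.

## 1. Introduction

An additive partial linear model (APLM) lets some covariates act linearly and each of the others act through an unknown smooth function. Once these functions are replaced by splines, the model can be fitted by ordinary least squares. The main theorem of Liu, Wang and Liang (2011), hereafter LWL, states that the fitted linear coefficients are root-$n$ consistent and asymptotically normal. Their proof passes through five lemmas. These bound the eigenvalues of a B-spline design matrix, obtain a rate for the fitted functions, and control a remainder by bracketing entropy. Wang et al. (2011) treated the corresponding model with a link function.

Least squares permits more direct arguments, going back to Chen (1988), Robinson (1988), and Speckman (1988). The closest earlier work, and the simplest approach known to us, is that of Donald and Newey (1994) for series estimators; Li (2000) studied series estimators for APLMs. In this approach one writes the estimation error as an inverse matrix times a score, and analyzes the two separately. As set out by Cattaneo, Jansson and Newey (2018), the score differs from its ideal version by a bias term, two linear remainders, a leverage correction, and a degenerate U-statistic. Each of these needs a bound. In return, the approach allows many more series terms than LWL do.

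We show that this analysis is unnecessary for the theorem of LWL. At each *fixed* value of the linear coefficients, the profiled criterion is half the residual sum of squares of an additive regression. One trace computation shows that it is within $o_P(n^{1/2})$ of the criterion of an ordinary linear model. Both criteria are quadratic polynomials, so their coefficients agree to the same order, and this gives the theorem. The score and the Hessian thus come from a single estimate. Apart from the law of large numbers and the central limit theorem, the only result we quote is Jackson's inequality for splines.

The ingredients are familiar. The trace computation is standard in series regression, and Mammen and Park (2005) expanded residual sums of squares of additive fits in order to select bandwidths. Pollard (1991) passed from pointwise approximation of a convex criterion to its minimizer, and Murphy and van der Vaart (2000) expanded profile criteria in shrinking neighborhoods of the truth. Our contribution is the observation that, under the conditions of LWL, a rough comparison at finitely many fixed points is enough. For variable selection we profile as in Xie and Huang (2009) and then follow Fan and Li (2001), building the local minimizer on the true support as in Fan and Lv (2011).

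Section 2 defines the estimators and states the results. Section 3 discusses the scope of the argument. The conditions and all proofs are in the Appendix, where Sections A.2 and A.3 contain the whole proof of the main theorem.

## 2. Estimation and Variable Selection

We observe $n$ independent copies $(\boldsymbol X_i,\boldsymbol Z_i,Y_i)$ of $(\boldsymbol X,\boldsymbol Z,Y)\in R^d\times[0,1]^K\times R$, with $d$ and $K$ fixed, and

$$Y=\boldsymbol X^{\mathrm T}\boldsymbol\beta_0+g_0(\boldsymbol Z)+\varepsilon,\qquad g_0(\boldsymbol z)=\sum_{k=1}^K g_{0k}(z_k),\tag{2.1}$$

where $E\{g_{0k}(Z_k)\}=0$ and $E(\varepsilon|\boldsymbol X,\boldsymbol Z)=0$. LWL take the conditional variance of $\varepsilon$ to be $\sigma^2<\infty$. We allow it to vary, subject to

$$E(\varepsilon^2|\boldsymbol X,\boldsymbol Z)\le C.\tag{2.2}$$

Proposition 1 below covers unbounded conditional variances.

### 2.1. Spline estimation

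Write $\mathcal S_n$ for the splines of degree $\varrho$ on $[0,1]$ with $J_n$ equally spaced interior knots. Let $\mathcal A_n$ consist of the sums $g_1(z_1)+\cdots+g_K(z_K)$ with $g_k\in\mathcal S_n$, and let $\mathcal G_n$ be the subspace in which $\sum_i g_k(Z_{ik})=0$ for every $k$. The estimator $(\widehat g,\widehat{\boldsymbol\beta})$ minimizes

$$L(g,\boldsymbol\beta)=\frac12\sum_{i=1}^n\{Y_i-\boldsymbol X_i^{\mathrm T}\boldsymbol\beta-g(\boldsymbol Z_i)\}^2.$$

LWL use $\mathcal G_n$ in their (2.2), and the full B-spline basis, which spans $\mathcal A_n$, in their (2.4). Our results hold for either space.

Put $\Gamma(\boldsymbol Z)=E(\boldsymbol X|\boldsymbol Z)$ and $\widetilde{\boldsymbol X}=\boldsymbol X-\Gamma(\boldsymbol Z)$. With $\boldsymbol x^{\otimes2}=\boldsymbol x\boldsymbol x^{\mathrm T}$, let $\mathbf D=E(\widetilde{\boldsymbol X}^{\otimes2})$ and $\boldsymbol\Sigma=E(\varepsilon^2\widetilde{\boldsymbol X}^{\otimes2})$.

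**Theorem 1.** *Assume* (2.1), (2.2), *and* (C1)−(C5) *of the Appendix. Then $\mathbf D$ is positive definite, $\widehat{\boldsymbol\beta}$ is unique with probability tending to one, and*

$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)=\mathbf D^{-1}\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\widetilde{\boldsymbol X}_i+o_P(1)\xrightarrow{D}N(\mathbf 0,\mathbf D^{-1}\boldsymbol\Sigma\mathbf D^{-1}).$$

*When $\varepsilon$ is independent of $(\boldsymbol X,\boldsymbol Z)$, the limiting covariance is $\sigma^2\mathbf D^{-1}$ with $\sigma^2=E(\varepsilon^2)$.*

### 2.2. Penalized variable selection

The penalized criterion is

$$\mathcal L_P(g,\boldsymbol\beta)=L(g,\boldsymbol\beta)+n\sum_{j=1}^d p_{\lambda_j}(|\beta_j|).$$

The tuning parameters $\lambda_j$ are nonrandom and depend on $n$. The penalties are nonnegative and lower semicontinuous, and vanish at zero. The leading example is the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001), for which $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ when $t>0$, with $a=3.7$.

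Order the coordinates so that $\beta_{j0}\ne0$ exactly when $j\le s$. Subscripts 1 and 2 on a vector denote its first $s$ and last $d-s$ coordinates, and $\mathbf D_{11}$ is the leading $s\times s$ block of $\mathbf D$. Define

$$a_n=\max_{j\le s}|p'_{\lambda_j}(|\beta_{j0}|)|,\quad \boldsymbol\kappa_n=\{p'_{\lambda_j}(|\beta_{j0}|)\operatorname{sgn}(\beta_{j0})\}_{j\le s},\quad \boldsymbol\Sigma_\lambda=\operatorname{diag}\{p''_{\lambda_j}(|\beta_{j0}|)\}_{j\le s}.$$

LWL assume that $b_n=\max_{j\le s}|p''_{\lambda_j}(|\beta_{j0}|)|\to0$. Their Taylor expansion needs this near $|\beta_{j0}|$ as well as at that point, and Section 3 shows that the pointwise condition is insufficient. We therefore require that, for some $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$,

$$b_n^*=\max_{j\le s}\ \sup_{|t-|\beta_{j0}||\le\delta_n}|p''_{\lambda_j}(t)|\to0.\tag{2.3}$$

Derivatives that appear in a hypothesis are assumed to exist for large $n$.

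**Theorem 2.** *Assume the conditions of Theorem 1, $a_n=O(n^{-1/2})$, and* (2.3).

(I) *With probability tending to one, $\mathcal L_P$ has a local minimizer whose linear part satisfies $\|\widehat{\boldsymbol\beta}^P-\boldsymbol\beta_0\|=O_P(n^{-1/2})$.*

(II) *Suppose also that, for $j>s$, $\lambda_j\to0$, $\sqrt n\lambda_j\to\infty$, and*

$$\liminf_{n\to\infty}\liminf_{t\to0^+}\frac{p'_{\lambda_j}(t)}{\lambda_j}>0.\tag{2.4}$$

*Then the minimizer in* (I) *can be chosen so that* (a) *$\widehat{\boldsymbol\beta}^P_2=\mathbf 0$ with probability tending to one, and* (b)

$$\sqrt n\{(\mathbf D_{11}+\boldsymbol\Sigma_\lambda)(\widehat{\boldsymbol\beta}^P_1-\boldsymbol\beta_{10})+\boldsymbol\kappa_n\}\xrightarrow{D}N\{\mathbf 0,\operatorname{Var}(\varepsilon\widetilde{\boldsymbol X}_1)\}.$$

*If, moreover, there is a $c>0$ such that $p'_{\lambda_j}\ge c\lambda_j$ on $(0,\delta_n)$ for $j>s$ and large $n$, then* (a) *and* (b) *hold for every root-$n$ consistent local minimizer.*

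For SCAD with all $\lambda_j\to0$ and $\sqrt n\lambda_j\to\infty$, every condition on the penalty holds with $\delta_n=\min_j\lambda_j$. Also, $\boldsymbol\kappa_n$ and $\boldsymbol\Sigma_\lambda$ vanish for large $n$, which gives the oracle property.

**Proposition 1.** *Theorems 1 and 2 remain true if* (2.2) *is replaced by $E\{\varepsilon^2(1+\|\widetilde{\boldsymbol X}\|^2)\}<\infty$.*

## 3. Discussion

The proof of Theorem 1 uses less than is assumed. The upper bound in (C4) can be relaxed to $J_n=o(n^{1/2})$. Condition (C2) and the lower bound in (C3) serve only to show that $\mathbf D$ is nonsingular. The method stops at $J_n$ of order $n^{1/2}$, because fitting reduces the residual sum of squares by an amount of order $J_n$. This is the own-observation bias discussed by Newey and Robins (2018), and beyond that range the finer analysis of Donald and Newey (1994) is needed.

Working with sums of squares also accommodates a data-driven choice among nested spline spaces. Suppose the smallest and largest candidates have nonrandom numbers of knots satisfying (C4). The residual sum of squares for the selected space lies between those for the two extremes. Hence Lemma A.1, and with it Theorem 1 under (2.2), holds for any selection rule.

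Two examples explain the form of Theorem 2. First, (2.3) cannot be replaced by $b_n\to0$. Take $d=K=1$, $\beta_0=1$, and $g_0=0$, with $X\sim N(0,1/4)$, $Z$ uniform, and $\varepsilon\sim N(0,1)$ independent. Use SCAD with $a\lambda=1-1/n$, so that $a_n=b_n=0$. Up to a constant, the profile of $\mathcal L_P/n$ is $D_n(\beta-\widehat\beta)^2/2+p_\lambda(|\beta|)$, where $D_n\to1/4$ in probability by (A.4). With probability tending to $1/2$, both $\widehat\beta<a\lambda$ and $D_n<1/(a-1)$. The profile is then strictly concave on $(\lambda,a\lambda)$ and has positive derivative on $[a\lambda,\infty)$. So it has no local minimizer in $(1/a,\infty)$.

Second, (2.4) does not make *every* root-$n$ consistent local minimizer sparse. The penalty $\lambda\min(t,1/n)$ satisfies (2.3) and (2.4), with $a_n=0$ for large $n$. If $\boldsymbol\Sigma$ is nonsingular, all coordinates of the unpenalized estimator exceed $1/n$ in absolute value with probability tending to one. That estimator is then a local minimizer of $\mathcal L_P$.

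## Appendix

Throughout, $\|\cdot\|$ is the Euclidean norm, $c$ and $C$ are positive constants whose values may change, and $\mathcal Z=(\boldsymbol Z_1,\ldots,\boldsymbol Z_n)$.

### A.1. Assumptions

Fix an integer $r\ge1$ and $\nu\in(0,1]$ with $p=r+\nu>1.5$. Let $\mathcal H$ be the vector space of functions on $[0,1]$ whose $r$th derivative is Hölder continuous with exponent $\nu$. The spline degree satisfies $\varrho\ge r$, as is implicit in LWL's use of (A.1) below. Their conditions are as follows.

(C1) $g_{01},\ldots,g_{0K}\in\mathcal H$.

(C2) $\boldsymbol Z$ has a density that lies between two positive constants on $[0,1]^K$.

(C3) The eigenvalues of $E(\boldsymbol X^{\otimes2}|\boldsymbol Z)$ lie in $[c,C]$.

(C4) $n^{1/(2p)}\ll J_n\ll n^{1/3}$.

(C5) $\Gamma(\boldsymbol z)=\sum_k\Gamma_k(z_k)$, where each $\Gamma_k$ has coordinates in $\mathcal H$ and $E\{\Gamma_k(Z_k)\}=\mathbf 0$.

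We use Jackson's inequality (de Boor (2001, p.149)) in the following form. For each $\eta\in\mathcal H$ there is a constant $C_\eta$, free of $n$, such that

$$\inf_{\zeta\in\mathcal S_n}\ \sup_{0\le z\le1}|\eta(z)-\zeta(z)|\le C_\eta J_n^{-p}.\tag{A.1}$$

### A.2. Technical lemmas

**Lemma A.1.** *Let $R_i=\varphi(\boldsymbol Z_i)+e_i$, where the $(\boldsymbol Z_i,e_i)$ are i.i.d. with $E(e_i|\boldsymbol Z_i)=0$ and $E(e_i^2|\boldsymbol Z_i)\le C$. Suppose that $\varphi$ is additive with components in $\mathcal H$, and $E\{\varphi(\boldsymbol Z)\}=0$. Under* (C4), *with $g$ ranging over either $\mathcal A_n$ or $\mathcal G_n$,*

$$\min_g\sum_{i=1}^n\{R_i-g(\boldsymbol Z_i)\}^2=\sum_{i=1}^ne_i^2+o_P(n^{1/2}).$$

**Proof.** Write $\boldsymbol R=\boldsymbol\varphi+\boldsymbol e$ for the vectors of sample values. Let $\mathbf P$ be the orthogonal projection of $R^n$ onto $\{(g(\boldsymbol Z_i))_{i\le n}:g\in\mathcal A_n\}$, and let $\mathbf M=\mathbf I-\mathbf P$. The matrix $\mathbf P$ depends only on $\mathcal Z$, and its trace is at most $N_n=K(J_n+\varrho+1)=o(n^{1/2})$. By (A.1), (C4), and conditional independence,

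$$\|\mathbf M\boldsymbol\varphi\|\le C\sqrt n\,J_n^{-p}\to0,\qquad E(\|\mathbf P\boldsymbol e\|^2|\mathcal Z)=\sum_{i=1}^nP_{ii}E(e_i^2|\boldsymbol Z_i)\le CN_n.\tag{A.2}$$

Since $\|\boldsymbol e\|=O_P(n^{1/2})$, the minimum over $\mathcal A_n$ is

$$\|\mathbf M\boldsymbol R\|^2=\{\|\mathbf M\boldsymbol e\|+o(1)\}^2=\|\boldsymbol e\|^2-\|\mathbf P\boldsymbol e\|^2+o_P(n^{1/2})=\|\boldsymbol e\|^2+o_P(n^{1/2}).$$

The vectors arising from $\mathcal G_n$ form the orthogonal complement of the constants in the range of $\mathbf P$. Using $\mathcal G_n$ therefore adds $n^{-1}(\sum_iR_i)^2$ to the minimum, and this is $O_P(1)$ because $E(R_i)=0$. ∎

The next lemma only confirms that the inverse in Theorem 1 exists.

**Lemma A.2.** *Under* (C2), (C3), *and* (C5), *$\mathbf D$ is positive definite.*

**Proof.** Suppose $\boldsymbol u^{\mathrm T}\mathbf D\boldsymbol u=0$ for a unit vector $\boldsymbol u$. Then $\boldsymbol u^{\mathrm T}\boldsymbol X=\boldsymbol u^{\mathrm T}\Gamma(\boldsymbol Z)$ a.s., so (C3) gives $\{\boldsymbol u^{\mathrm T}\Gamma(\boldsymbol Z)\}^2\ge c$ a.s. By (C2) and continuity, $(\boldsymbol u^{\mathrm T}\Gamma)^2\ge c$ on all of $[0,1]^K$. Hence $\boldsymbol u^{\mathrm T}\Gamma$ has constant sign, which contradicts $E\{\Gamma(\boldsymbol Z)\}=\mathbf 0$. ∎

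### A.3. Proof of Theorem 1

The profiled criterion is half the squared distance from an affine function of $\boldsymbol u$ to a subspace of $R^n$. It is therefore a quadratic polynomial, which we write as

$$Q_n(\boldsymbol u)=\min_gL(g,\boldsymbol\beta_0+\boldsymbol u)=Q_n(\mathbf 0)-n\boldsymbol u^{\mathrm T}\boldsymbol\xi_n+\frac n2\boldsymbol u^{\mathrm T}\mathbf D_n\boldsymbol u,\tag{A.3}$$

with $\mathbf D_n$ symmetric. For each fixed $\boldsymbol u\in R^d$,

$$Y-\boldsymbol X^{\mathrm T}(\boldsymbol\beta_0+\boldsymbol u)=\{g_0(\boldsymbol Z)-\boldsymbol u^{\mathrm T}\Gamma(\boldsymbol Z)\}+(\varepsilon-\boldsymbol u^{\mathrm T}\widetilde{\boldsymbol X}).$$

In Lemma A.1, the first term qualifies as $\varphi$ by (C1) and (C5), and the second qualifies as $e$ by (2.2) and (C3). Thus

$$\Delta_n(\boldsymbol u)\equiv Q_n(\boldsymbol u)-\frac12\sum_{i=1}^n(\varepsilon_i-\boldsymbol u^{\mathrm T}\widetilde{\boldsymbol X}_i)^2=o_P(n^{1/2}).$$

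The coefficients of a quadratic polynomial are fixed linear combinations of its values at finitely many points: the origin, the coordinate vectors, their negatives, and the sums of two coordinate vectors. So every coefficient of $\Delta_n$ is $o_P(n^{1/2})$. That is,

$$\sqrt n\,\boldsymbol\xi_n=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\widetilde{\boldsymbol X}_i+o_P(1),\qquad \mathbf D_n=\frac1n\sum_{i=1}^n\widetilde{\boldsymbol X}_i^{\otimes2}+o_P(n^{-1/2})=\mathbf D+o_P(1).\tag{A.4}$$

By Lemma A.2, $\mathbf D_n$ is positive definite with probability tending to one, and then $\widehat{\boldsymbol\beta}-\boldsymbol\beta_0=\mathbf D_n^{-1}\boldsymbol\xi_n$. The vectors $\varepsilon_i\widetilde{\boldsymbol X}_i$ are i.i.d. with mean zero and finite covariance $\boldsymbol\Sigma$, so the central limit theorem gives the result. Under independence, $\boldsymbol\Sigma=\sigma^2\mathbf D$. ∎

### A.4. Proof of Theorem 2

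The criterion is convex in $g$, and a minimizing $g$ can be taken affine in $\boldsymbol\beta$. Local minimizers of $\mathcal L_P$ therefore correspond to those of its profile. By (A.3), these are the points $\boldsymbol\beta_0+\boldsymbol u$ at which $\boldsymbol u$ locally minimizes

$$F_n(\boldsymbol u)=\frac12\boldsymbol u^{\mathrm T}\mathbf D_n\boldsymbol u-\boldsymbol u^{\mathrm T}\boldsymbol\xi_n+\sum_{j=1}^d\{p_{\lambda_j}(|\beta_{j0}+u_j|)-p_{\lambda_j}(|\beta_{j0}|)\}.$$

Let $B_n=\{\boldsymbol u:\|\boldsymbol u\|\le\delta_n\}$. Drop the nonnegative terms with $j>s$, and apply Taylor's theorem to the others. By (A.4) and (2.3), with probability tending to one,

$$F_n(\boldsymbol u)\ge c\|\boldsymbol u\|^2-(\|\boldsymbol\xi_n\|+\sqrt s\,a_n)\|\boldsymbol u\|\quad\text{for all }\boldsymbol u\in B_n.$$

Every $\boldsymbol u\in B_n$ with $F_n(\boldsymbol u)\le F_n(\mathbf 0)=0$ then satisfies

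$$\|\boldsymbol u\|\le c^{-1}(\|\boldsymbol\xi_n\|+\sqrt s\,a_n)=O_P(n^{-1/2})=o_P(\delta_n).\tag{A.5}$$

By lower semicontinuity, $F_n$ has a minimizer on $B_n$. By (A.5), it is interior with probability tending to one. This proves (I).

For (II), let $\widehat{\boldsymbol u}$ minimize $F_n$ on $B_n\cap\{\boldsymbol u_2=\mathbf 0\}$. It also obeys (A.5), so $\mathbf D_n\widehat{\boldsymbol u}-\boldsymbol\xi_n=O_P(n^{-1/2})$. By (2.4) and nonnegativity of the penalties, there is a $c>0$ such that, for large $n$ and $j>s$, $p_{\lambda_j}(t)\ge c\lambda_jt$ on some interval $[0,\eta_n)$ with $\eta_n>0$.

Since $\sqrt n\lambda_j\to\infty$, with probability tending to one there is a ball in $B_n$, centered at $\widehat{\boldsymbol u}$ and of radius less than $\eta_n$, on which $|(\mathbf D_n\boldsymbol u-\boldsymbol\xi_n)_j|<c\lambda_j$ for all $j>s$. On this ball, the mean value theorem applied to the quadratic part of $F_n$ gives

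$$F_n(\boldsymbol u_1,\boldsymbol u_2)\ge F_n(\boldsymbol u_1,\mathbf 0)+\sum_{j>s}\{p_{\lambda_j}(|u_j|)-c\lambda_j|u_j|\}\ge F_n(\boldsymbol u_1,\mathbf 0)\ge F_n(\widehat{\boldsymbol u}).$$

Hence $\widehat{\boldsymbol\beta}^P=\boldsymbol\beta_0+\widehat{\boldsymbol u}$ is a root-$n$ consistent local minimizer satisfying (a). Stationarity in the first $s$ coordinates reads

$$\mathbf D_{n,11}\widehat{\boldsymbol u}_1-\boldsymbol\xi_{n,1}+\boldsymbol\kappa_n+O(b_n^*\|\widehat{\boldsymbol u}\|)=\mathbf 0.$$

Both $b_n^*$ and $\boldsymbol\Sigma_\lambda$ tend to zero, and $\widehat{\boldsymbol u}=O_P(n^{-1/2})$. Therefore

$$\sqrt n\{(\mathbf D_{11}+\boldsymbol\Sigma_\lambda)\widehat{\boldsymbol u}_1+\boldsymbol\kappa_n\}=\sqrt n\,\boldsymbol\xi_{n,1}+o_P(1),$$

and (b) follows from (A.4).

For the last assertion, let $\widehat{\boldsymbol u}=O_P(n^{-1/2})$ be any local minimizer. With probability tending to one, $\|\widehat{\boldsymbol u}\|<\delta_n$. If also $\widehat u_j\ne0$ for some $j>s$, stationarity gives

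$$c\lambda_j\le p'_{\lambda_j}(|\widehat u_j|)\le\|\mathbf D_n\widehat{\boldsymbol u}-\boldsymbol\xi_n\|=O_P(n^{-1/2}).$$

The probability of this tends to zero. So (a) holds, and (b) follows as before. ∎

### A.5. Proof of Proposition 1

The matrix $\boldsymbol\Sigma$ is still finite, so it suffices to recover (A.4). Let $\mathbb X$ have rows $\boldsymbol X_i^{\mathrm T}$, and let $\boldsymbol g_0$ and $\boldsymbol\varepsilon$ be the vectors of sample values. Then

$$n\mathbf D_n=\mathbb X^{\mathrm T}\mathbf M_*\mathbb X,\qquad n\boldsymbol\xi_n=\mathbb X^{\mathrm T}\mathbf M_*(\boldsymbol g_0+\boldsymbol\varepsilon),$$

where $\mathbf M_*=\mathbf M$ for $\mathcal A_n$ and $\mathbf M_*=\mathbf M+n^{-1}\mathbf 1\mathbf 1^{\mathrm T}$ for $\mathcal G_n$. Applying (A.4) to the model with $\varepsilon\equiv0$ gives the assertion about $\mathbf D_n$, and also $\mathbb X^{\mathrm T}\mathbf M_*\boldsymbol g_0=o_P(n^{1/2})$. The centering term $n^{-1}\mathbb X^{\mathrm T}\mathbf 1\mathbf 1^{\mathrm T}\boldsymbol\varepsilon$ is $O_P(1)$, since $\boldsymbol X$ and $\varepsilon$ have mean zero and finite variance.

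Write a column of $\mathbb X$ as $\boldsymbol\varphi+\boldsymbol w$, with the two parts coming from $\Gamma(\boldsymbol Z)$ and $\widetilde{\boldsymbol X}$. By the first bound in (A.2),

$$(\boldsymbol\varphi+\boldsymbol w)^{\mathrm T}\mathbf M\boldsymbol\varepsilon=\boldsymbol w^{\mathrm T}\boldsymbol\varepsilon-\boldsymbol w^{\mathrm T}\mathbf P\boldsymbol\varepsilon+o_P(n^{1/2}).$$

It remains to bound $\boldsymbol w^{\mathrm T}\mathbf P\boldsymbol\varepsilon$. We have $E(\varepsilon_iw_j\varepsilon_kw_l|\mathcal Z)=0$ unless $i=k$ and $j=l$. For $i\ne k$, this follows by conditioning on all the covariates. For $i=k$ and $j\ne l$, one of $w_j,w_l$ is conditionally centered and independent of the other factors.

Take $C$ with $E(w_j^2|\boldsymbol Z_j)\le C$, and set $v_i=E\{\varepsilon_i^2(w_i^2+C)|\boldsymbol Z_i\}$. The $v_i$ are identically distributed and integrable. Since $\sum_jP_{ij}^2=P_{ii}\le1$,

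$$E\{(\boldsymbol w^{\mathrm T}\mathbf P\boldsymbol\varepsilon)^2|\mathcal Z\}=\sum_{i,j}P_{ij}^2E(\varepsilon_i^2w_j^2|\mathcal Z)\le\sum_iP_{ii}v_i\le\sqrt n\,N_n+\sum_iv_iI\{v_i>\sqrt n\}.$$

The right side has expectation $o(n)$. Thus $\boldsymbol w^{\mathrm T}\mathbf P\boldsymbol\varepsilon=o_P(n^{1/2})$, and (A.4) follows. ∎
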